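# An Approximation Scheme for the Percentile Criterion in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The percentile criterion asks for a policy whose return is high with posterior probability $1-\delta$. The Value-at-Risk (VaR) Bellman operator of Lobo, Cousins, Zick and Petrik optimizes it up to a loss of the effective horizon times the posterior spread of the one-step returns. We give a dynamic programming algorithm whose loss is $\varepsilon$ times the horizon times the spread, for any $\varepsilon>0$. The posterior may be arbitrarily correlated, and the benchmark includes all history-dependent policies. The running time is quasi-polynomial in the numbers of states, actions and models and in the horizon, provided one trajectory carries a bounded amount of information about the model. The main step shows that polylogarithmically many models represent the posterior for all relevant policies at once. Under standard complexity assumptions, the running time cannot be made polynomial, the information condition cannot be dropped, and the policy cannot be made stationary.

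## 1 Introduction

In offline reinforcement learning, a policy is chosen from a fixed dataset that leaves the transition probabilities uncertain. A Bayesian planner describes this uncertainty by a posterior. The *percentile criterion* [2] then asks for the largest return that some policy attains with posterior probability at least $1-\delta$.

The criterion is non-convex and NP-hard to optimize, so existing methods optimize a lower bound. Robust MDPs do so through ambiguity sets [3, 4]. Lobo et al. [1] obtain a tighter bound by taking the $\delta/S$ quantile inside each Bellman update, where $S$ is the number of states. Their main performance guarantee [1, Theorem 3.4] is

$$
\rho^*-\hat\rho_{\mathrm{VaR}}\le\frac1{1-\gamma}\max_{s,a}\Big(\mathrm{VaR}_{1-\frac{1-\delta}{S}}[\tilde p_{s,a}^{\top}\hat w_{s,a}]-\mathrm{VaR}_{\frac\delta S}[\tilde p_{s,a}^{\top}\hat w_{s,a}]\Big).\tag{1}
$$

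Here $\rho^*$ is the optimal percentile return, $\hat\rho_{\mathrm{VaR}}$ is their lower bound, and $\tilde p_{s,a}^{\top}\hat w_{s,a}$ is the random one-step return at their fixed point. For asymptotically Gaussian posteriors based on $N$ observations, they bound the limit of $\sqrt N(\rho^*-\hat\rho_{\mathrm{VaR}})$ by $\sqrt{8\ln(S/\delta)}\,\sigma_{\max}/(1-\gamma)$ [1, Theorem 3.5].

These losses are as large as the posterior fluctuations that the criterion is meant to control. More computation does not reduce them.

**Our Contributions.** We address two questions: *a) Can the loss be reduced to an arbitrarily small fraction of this scale? b) What does such a reduction cost?*

Theorem 3.5 answers the first with a loss of at most $\varepsilon\Delta/(1-\gamma)$, where $\Delta$ is the spread of the one-step returns. For a posterior on at most $S$ equally likely models, this is exactly $\varepsilon$ times the right side of (1). Started from the solution of [1], our algorithm never certifies less than theirs. In the Gaussian limit, the constant $\sqrt{8\ln(S/\delta)}$ can be replaced by any positive number (Theorem 3.6).

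The guarantee holds for every finitely supported posterior. The running time is quasi-polynomial when an information parameter $\theta$ is bounded, which enough data ensures under any prior (Section 3.2). Section 4 answers the second question with three hardness results.

### 1.1 Related Work

The closest work is [1]. Related nested VaR and CVaR operators are studied by Wang and Zhou [5]. Benyamine et al. [6] show that, when the model is drawn once, the only non-constant monotone law-invariant criteria with exact Bellman equations on the original states are the essential infimum and supremum. Our operator accordingly works on augmented states. Meraklı and Küçükyavuz [7] optimize VaR over finitely many models by mixed-integer programming. We know of no earlier approximation scheme for the percentile criterion with correlated transition uncertainty.

Planning with several models is hard even for the average return [8]. Algorithms for non-rectangular robust MDPs either take time exponential in the dimension of the uncertainty or incur an error that depends on the non-rectangularity [9]. Golowich et al. [10] plan in POMDPs in quasi-polynomial time when observations are informative about the hidden state. Our condition instead limits how informative they are.

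Several of our tools are borrowed. Enumerating sparse mixtures comes from algorithmic game theory [11, 12], and constructing them by exponential weights comes from [13]. Discretizing beliefs is standard [14]. Truncating a likelihood ratio by degree is used in high-dimensional statistics [15]. Our martingale estimates use smooth norms in the manner of Nemirovski and Pinelis [16, 17]. Dense subgraphs have been used before to rule out polynomial-time schemes [19]. The main new step is Proposition 3.3.

## 2 Preliminaries

An MDP has $S$ states, $A$ actions, initial distribution $p_0$ and discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. Each pair $x=(s,a)$ has a known reward vector $r_x\in\mathbb R^S$, indexed by the next state. Policies may use the whole history and private randomness.

As in [1], the posterior is supported on $M$ models, which we call *scenarios*. Scenario $\omega$ has transition vectors $p^\omega_x$, and $\tilde p_x$ is the corresponding random vector. We assume no independence between pairs. The expected discounted return of $\pi$ in scenario $\omega$ is $\rho(\pi,\omega)$. Inputs to algorithms are rational, and $\circ$ denotes the coordinatewise product.

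**Percentile Criterion.** Let $\mathrm{VaR}_\alpha[X]=\sup\{t:\Pr[X\ge t]\ge1-\alpha\}$ and

$$\rho^*_\alpha=\sup_\pi\mathrm{VaR}_\alpha[\rho(\pi,\omega)].$$

The target is $\rho^*_\delta$ for a given $\delta\in(0,1/2)$. It is at least the optimum over stationary policies considered in [1].

**Bellman Residuals.** Our algorithm starts from any action-value function $q$. Let $v(s)=\max_aq(s,a)$, let $\pi_0$ be a deterministic greedy policy, and let $\rho_0=p_0^\top v$. Define the gap and the residual by

$$g(x)=v(s)-q(x)\ge0,\qquad e_\omega(x)=(p^\omega_x)^\top(r_x+\gamma v)-q(x).$$

Telescoping $\gamma^tv(s_t)$ gives, for every policy,

$$\rho(\pi,\omega)=\rho_0+\mathbb E^\pi_\omega\sum_{t\ge0}\gamma^t\big(e_\omega(x_t)-g(x_t)\big).\tag{2}$$

Let $G$ be a set of scenarios of probability at least $1-\eta$, where $0\le\eta\le\delta$. By default $G$ contains all scenarios and $\eta=0$. A smaller set allows outliers to be discarded. The *spread* is

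$$\Delta=\max_{\omega\in G}\max_x|e_\omega(x)|.$$

The solution of [1] corresponds to $q(x)=\mathrm{VaR}_{\delta/S}[\tilde p_x^\top\hat w_x]$ with $\hat w_x=r_x+\gamma v$. For this choice, $\rho_0=\hat\rho_{\mathrm{VaR}}$, and $\Delta$ relates to (1) as follows.

- If every scenario has probability at least $1/S$, the quantiles in (1) are the maximum and the minimum. With the default $G$, the right side of (1) then equals $H\Delta$.
- For any posterior and $\eta>0$, keep the scenarios whose one-step returns all lie between their quantiles at levels $\eta/(2SA)$ and $1-\eta/(2SA)$. By a union bound, this is a valid $G$. Then $H\Delta$ is at most the right side of (1) taken at these two levels.

**Information per Horizon.** Given a reference model $\bar P$, define

$$\theta^2=H\max_{\omega\in G}\max_x\chi^2(p^\omega_x\,\|\,\bar p_x),\qquad\chi^2(p\,\|\,\bar p)=\sum_{s'}\frac{(p(s')-\bar p(s'))^2}{\bar p(s')}.$$

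Any reference with $\theta<\infty$ is allowed, and the posterior mean always qualifies. The parameter limits how much $H$ further transitions can reveal about the scenario.

The next example shows that the VaR policy can lose a constant fraction of (1), however small $\theta$ is.

**Example 2.1.** A *payoff component* with rates $h_\omega\in[-1,1]$ consists of two states with a single action. From either state, the process moves to the first with probability $(1+\nu h_\omega)/2$ and reward $1/\nu$. Otherwise it moves to the second with reward $-1/\nu$. Here $\nu\in(0,1]$. The component has value $Hh_\omega$, and its rows have $\chi^2\le\nu^2$ against the uniform row.

Take two equally likely scenarios and an initial state with two actions, leading to components with rates $(1,0)$ and $(0,1)$. The VaR operator gives $q=0$ and $\Delta=1$. Both deterministic policies have percentile return $0$, while a fair coin earns $\gamma H/2$ in both scenarios.

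## 3 Scenario Mixture Framework

We plan for small tuples of scenarios and then mix the resulting policies. If $\Delta=0$, then (2) shows that $\pi_0$ is optimal in every scenario of $G$, and we return it. Assume from now on that $\Delta>0$. Fix $\varepsilon\in(0,1]$ and set

$$T=\lceil H\ln(16/\varepsilon)\rceil,\quad B=\frac{16H\Delta}\varepsilon,\quad K=\frac{33H\Delta}\varepsilon,\quad\xi=\frac{\varepsilon H\Delta}{16},\quad\beta=\frac\xi K=\frac{\varepsilon^2}{528}.$$

Gaps can be much larger than $\Delta$, so we limit their total. Playing $x$ at time $t<T$ incurs the charge $b_t(x)=\lceil\gamma^tg(x)T/B\rceil$. A policy is *budgeted* if its total charge is at most $2T$ on every state sequence and it follows $\pi_0$ from time $T$ on. The actions of $\pi_0$ are free. Define

$$F_\omega=\sum_{t<T}\gamma^t\big(e_\omega(x_t)-g(x_t)\big),\qquad J(\pi,\omega)=\mathbb E^\pi_\omega F_\omega.$$

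A budgeted policy has $\sum_{t<T}\gamma^tg(x_t)\le2B$. Also $\gamma^TH\Delta\le\xi$. Hence, for budgeted $\pi$ and $\omega\in G$,

$$\sum_{t<T}\gamma^t\big(|e_\omega(x_t)|+g(x_t)\big)\le H\Delta+2B\le K,\qquad|\rho(\pi,\omega)-\rho_0-J(\pi,\omega)|\le\xi.\tag{3}$$

By (2), $\pi_0$ earns at least $\rho_0-H\Delta$ throughout $G$. A competing policy $\pi$ therefore matters only on the set

$$G_\pi=\{\omega\in G:\rho(\pi,\omega)\ge\rho_0-H\Delta\}.$$

**Proposition 3.1 (Budget).** *For every policy $\pi$ there is a budgeted policy $\pi'$ with $\rho_0+J(\pi',\omega)\ge\rho(\pi,\omega)-5\xi$ for all $\omega\in G_\pi$.*

We now define a Bellman operator for a tuple $(\omega_1,\dots,\omega_m)\in G^m$. Let $\tau=\beta/(2T)$. Replace transition probabilities below $\tau/S$ by zero, and round the others down to integer powers of $1-\tau$. Let $\check p(x,s')\in\mathbb R^m$ list the rounded probabilities in the $m$ scenarios.

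We augment the state by the charge $b$ spent so far and the vector $w\in\mathbb R^m$ of rounded likelihoods of the history. Initially $b=0$ and $w=\mathbf 1$. With $x=(s,a)$, define

$$
(\mathcal T_tU)(s,b,w)=\max_{a:\,b+b_t(x)\le2T}\Big\{\frac{\gamma^t}m\sum_{i=1}^mw_i\big(e_{\omega_i}(x)-g(x)\big)+\sum_{s'}U\big(s',\,b+b_t(x),\,w\circ\check p(x,s')\big)\Big\}.\tag{4}
$$

Set $U_T=0$ and $U_t=\mathcal T_tU_{t+1}$. The *controller* of the tuple plays a maximizing action until time $T$ and then follows $\pi_0$.

**Proposition 3.2 (Validity).** *The controller is budgeted and maximizes $\frac1m\sum_iJ(\pi,\omega_i)$ over budgeted policies to within $2\xi$. Each coordinate of $w$ takes at most $W=2+T(1+\tau^{-1}\ln(S/\tau))$ values.*

The cost of (4) is exponential in $m$, so we need short tuples. Put $\Theta^2=T\theta^2/H$ and $\ell=\lceil\log_2(4SA)\rceil$. Choose an integer $D\ge0$ satisfying the inequality below, and define $m$ and $R$ accordingly:

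$$
\sum_{j>D}\frac{\Theta^j}{\sqrt{j!}}\le\beta,\qquad m=\Big\lceil\frac{64(D+1)^3\,\ell\,(1+16\ell\Theta^2)^D}{\beta^2}\Big\rceil,\qquad R=\Big\lceil\frac{2\ln(2M)}{\beta^2}\Big\rceil.\tag{5}
$$

**Proposition 3.3 (Sparsification).** *For every distribution $\lambda$ on $G$ there is a tuple $(\omega_1,\dots,\omega_m)\in G^m$ such that every budgeted policy satisfies*

$$\Big|\mathbb E_{\omega\sim\lambda}J(\pi,\omega)-\frac1m\sum_{i=1}^mJ(\pi,\omega_i)\Big|\le3\xi.$$

For fixed $\varepsilon$ and $\theta$, the length $m$ is polylogarithmic in $SA$, uniformly in $H$ and $M$. A union bound over just the deterministic stationary policies would need order $S\log A$ scenarios. Our proof instead expands the likelihood ratio of a trajectory to degree $D$. It bounds the sampling error of each term by a seminorm that does not depend on the policy.

A *mixture* draws one of $R$ controllers uniformly at time zero and follows it. Repetitions among the $R$ controllers are allowed.

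**Proposition 3.4 (Domination).** *For every policy $\pi$ there is a mixture $\mu$ with $\rho(\mu,\omega)\ge\rho(\pi,\omega)-\varepsilon H\Delta$ for all $\omega\in G_\pi$.*

The comparison holds scenario by scenario, so it passes to quantiles despite their non-convexity.

### 3.1 Performance Guarantees

Let $\hat\pi$ have the largest $\delta$-percentile return among $\pi_0$ and all mixtures, and let $\hat\rho$ be that return.

**Theorem 3.5 (Performance).** *For every finitely supported posterior and every $\varepsilon\in(0,1]$, we have $\Pr[\rho(\hat\pi,\omega)\ge\hat\rho]\ge1-\delta$. With the default set $G$,*

$$\rho^*_\delta-\hat\rho\le\frac{\varepsilon\,\Delta}{1-\gamma}.\tag{6}$$

*For a general $G$, the same bound holds with $\rho^*_{\delta-\eta}$ in place of $\rho^*_\delta$. If $q$ is the solution of [1], then also $\hat\rho\ge\hat\rho_{\mathrm{VaR}}$.*

For the asymptotic result, fix everything except the posterior, and index the posteriors by $N$. Assume that their means $\bar P_N$ converge to $P^*$ and that $\sqrt N(\tilde P-\bar P_N)$ converges in distribution to a centered Gaussian $Z$. Assume also that no scenario uses a transition that is impossible under $P^*$, which is automatic when $P^*$ has positive entries. Let $v^*$ be the optimal value function of $P^*$, and suppose that

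$$\sigma_{\max}^2=\max_x\operatorname{Var}\big[Z_x^\top(r_x+\gamma v^*)\big]>0.$$

**Theorem 3.6 (Asymptotic Performance).** *For every $\kappa>0$, the inputs $q,\bar P,G,\varepsilon$ can be chosen so that*

$$\limsup_{N\to\infty}\sqrt N(\rho^*_\delta-\hat\rho)\le\frac{\kappa\,\sigma_{\max}}{1-\gamma}.$$

*Moreover, $D=0$ satisfies (5) for all large $N$, and $1/\varepsilon\le C\sqrt{\ln(4SA)}$, where $C$ depends only on $\kappa$ and $\delta$.*

The bound is at the exact level $\delta$, and its constant does not grow with $S$. By the next proposition, the last sentence of the theorem keeps the running time quasi-polynomial.

### 3.2 Dynamic Programming Algorithm

**Algorithm 3.1: Scenario Mixture Value Iteration**

*Input:* the posterior, $\delta$, $\varepsilon$, $q$, $\bar P$ and $G$.

1. Compute $\Delta$, $\theta$ and the parameters in (5).
2. For every tuple in $G^m$, compute its controller by (4).
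3. Evaluate $\pi_0$ and every controller exactly in all $M$ scenarios.
4. Average these returns over every $R$-tuple of controllers.
5. Return the best candidate $\hat\pi$ and its percentile return $\hat\rho$.

**Proposition 3.7 (Time Complexity).** *Algorithm 3.1 runs in time $(M^RW)^{O(m)}$ times a polynomial in the input length. One can always take $D=O((1+\theta^2)\ln(2/\varepsilon))$, and one can take $D=0$ if $\Theta\le\beta/2$. For fixed $\varepsilon$ and bounded $\theta$, the first factor is*

$$\exp\big(O(\ln^{D+3}(2SAMH))\big).$$

The next result bounds $\theta$ without restricting the correlations in the prior.

**Proposition 3.8 (Data Requirement).** *Let the true model be drawn from any prior under which each pair has a known set of at most $k$ possible successors. Observe $n\ge k$ independent transitions from each pair, and let $\bar P$ be the add-one estimator on these sets. Fix $\eta\in(0,\delta]$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$ over the data, there is a set $G$ of posterior probability at least $1-\eta$ for which*

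$$\theta^2\le\frac{32Hk}n\ln^2\frac{2SAk}{\eta\zeta}.$$

Thus about $Hk$ observations per pair, up to logarithmic factors, make $\theta$ bounded. This requirement does not depend on $\varepsilon$.

## 4 Comparison with Polynomial-Time Methods

VaR value iteration is much faster than Algorithm 3.1, its running time does not depend on $\theta$, and its policy is stationary. We show that an efficient algorithm with guarantee (6) must give up each of these properties. All instances below use $q=0$, the default $G$, and $\Delta\le1$. To *approximate $\rho^*_\delta$ within $t$* means to output a number in $[\rho^*_\delta-t,\rho^*_\delta]$.

**Theorem 4.1 (Hardness).** *Fix rationals $\delta\in(0,1/2)$ and $\theta_0\in(0,1]$.*

1. *Under the Exponential Time Hypothesis, no algorithm polynomial in the input length and $H$ approximates $\rho^*_\delta$ within $H\Delta/9$ on all instances with $\theta\le\theta_0$.*
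2. *Approximating $\rho^*_\delta$ within $H\Delta/9$ is NP-hard on instances with $\theta^2\le H=O(\log S)$.*
3. *It is NP-hard to find a stationary policy whose percentile return is within $\theta_0H\Delta/100$ of that of the best stationary policy, even when $M=H=2$ and $\theta\le\theta_0$.*

Part 1 shows that, in the worst case, polynomial-time methods lose a constant fraction of $H\Delta$. Parts 2 and 3 show that a quasi-polynomial scheme cannot allow arbitrary $\theta$ and cannot always return a stationary policy, unless NP has quasi-polynomial algorithms.

## 5 Conclusion and Future Work

The main limitation of the algorithm is its cost. The exponents in (5) are far too large for practical use, and we report no experiments. When rare scenarios make $\Delta$ large, discarding them moves the benchmark from level $\delta$ to $\delta-\eta$. We also do not know whether the power of the logarithm in Proposition 3.7 must grow as $\varepsilon$ decreases.

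We have shown that the percentile criterion can be optimized to any fixed fraction of the horizon times the spread, for correlated posteriors and against all policies. This takes quasi-polynomial time when the information per horizon is bounded, and the Exponential Time Hypothesis rules out polynomial time.

## A Additional Theoretical Results

**Definition A.1 (Smoothness).** A seminorm $\mathcal N$ on $\mathbb R^m$ is *$c$-smooth* if

$$\mathbb E\,\mathcal N(u+Y)^2\le\mathcal N(u)^2+c\,\mathbb E\,\mathcal N(Y)^2$$

for every $u$ and every finitely supported mean-zero random vector $Y$.

For $\ell\ge2$ and every $u$, there is a linear functional $\psi_u$ such that $\|u+y\|_\ell^2\le\|u\|_\ell^2+\psi_u(y)+(\ell-1)\|y\|_\ell^2$ for all $y$ [16]. Hence $\|\cdot\|_\ell$ is $\ell$-smooth. Directly from the definition, $c$-smoothness is preserved by composition with a linear map and by weighted quadratic means of seminorms.

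The next lemma is a variant of a known fact about vector-valued $L^p$ spaces [18].

**Lemma A.2 (Nesting).** *If finitely many seminorms $n_x$ are $c$-smooth and $\ell\ge2$, then $\mathcal N(u)=\|(n_x(u))_x\|_\ell$ is a $(c+4\ell)$-smooth seminorm.*

*Proof.* Put $y_x=\mathbb E\,n_x(u+Y)$ and $V_x=n_x(u+Y)-y_x$. Since $|n_x(u+Y)-n_x(u)|\le n_x(Y)$, we have $|V_x|\le n_x(Y)+\mathbb E\,n_x(Y)$. Therefore $\|V\|_\ell\le\mathcal N(Y)+\mathbb E\,\mathcal N(Y)$, and $\mathbb E\|V\|_\ell^2\le4\,\mathbb E\,\mathcal N(Y)^2$.

Jensen's inequality and smoothness give $y_x^2\le n_x(u)^2+c\,\mathbb E\,n_x(Y)^2$. The triangle inequality for $\|\cdot\|_{\ell/2}$ then gives $\|y\|_\ell^2\le\mathcal N(u)^2+c\,\mathbb E\,\mathcal N(Y)^2$. Since $V$ has mean zero,

$$\mathbb E\,\mathcal N(u+Y)^2=\mathbb E\|y+V\|_\ell^2\le\|y\|_\ell^2+\ell\,\mathbb E\|V\|_\ell^2.$$

Combining the three bounds proves the lemma. ∎

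## B Proofs

### B.1 Proof of Proposition 3.1

Let $\pi'$ simulate $\pi$ until time $T$, or until $\pi$ proposes an action that would raise the total charge above $2T$. From that step on, $\pi'$ follows $\pi_0$. Couple the two trajectories so that they agree until the switch.

Fix $\omega\in G_\pi$. By (2), $\mathbb E^\pi_\omega\sum_t\gamma^tg(x_t)\le2H\Delta$. Rounding adds at most $T$ to the total charge, so a switch before time $T$ implies $\sum_t\gamma^tg(x_t)>B$ on the trajectory of $\pi$. By Markov's inequality, this has probability at most $2H\Delta/B=\varepsilon/8$.

After such a switch, $\pi'$ pays no more gaps, and the two discounted sums of residuals differ by at most $2H\Delta$. Thus $J(\pi',\omega)\ge J(\pi,\omega)-4\xi$. Finally, (2) and $g\ge0$ give $\rho(\pi,\omega)\le\rho_0+J(\pi,\omega)+\xi$. ∎

### B.2 Proof of Proposition 3.2

The action of $\pi_0$ is always feasible in (4), so the controller is well defined and budgeted. Every nonzero rounded probability equals $(1-\tau)^j$ for some $0\le j\le1+\tau^{-1}\ln(S/\tau)$. Products of at most $T$ such numbers, together with zero, take at most $W$ values.

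Each rounded row is dominated by the true row and has mass at least $(1-\tau)^2\ge1-2\tau$. Interpret the missing mass as termination, and let $\check J(\pi,\omega)$ be the expected part of $F_\omega$ collected before termination. Termination within $T$ steps has probability at most $2\tau T=\beta$. By (3), every budgeted policy has $|\check J-J|\le\beta K=\xi$.

Under a deterministic policy, a history consistent with that policy has rounded probability $p_0(s_0)w_i$ in scenario $\omega_i$. By backward induction, the largest contribution that a budgeted continuation of this history can make to $\frac1m\sum_i\check J(\pi,\omega_i)$ is $p_0(s_0)U_t(s,b,w)$, and the controller attains it. Randomization only averages the values of deterministic policies. So the controller maximizes the rounded objective exactly, and the true objective to within $2\xi$. ∎

### B.3 Proof of Proposition 3.3

**Truncating the likelihood ratio.** Let $\bar{\mathbb E}^\pi$ denote expectation under $\pi$ in the reference model. Put $\chi=\theta/\sqrt H$, so that $T\chi^2=\Theta^2$. For $\omega\in G$ and $\bar p_x(s')>0$, define

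$$z_\omega(x,s')=\frac{p_x^\omega(s')}{\bar p_x(s')}-1.$$

Under $s'\sim\bar p_x$, this has mean zero and second moment at most $\chi^2$.

Let $L^j_{\omega,t}$ be the elementary symmetric polynomial of degree $j$ in $z_\omega(x_0,s_1),\dots,z_\omega(x_{t-1},s_t)$. The likelihood ratio of the first $T$ transitions is $\sum_{j\ge0}L^j_{\omega,T}$. Hence

$$J(\pi,\omega)=\sum_{j\ge0}J_j(\pi,\omega),\qquad J_j(\pi,\omega)=\bar{\mathbb E}^\pi[L^j_{\omega,T}F_\omega].$$

We have $L^0_{\omega,t}=1$. For $j\ge1$, we have $L^j_{\omega,0}=0$ and

$$L^j_{\omega,t+1}=L^j_{\omega,t}+L^{j-1}_{\omega,t}\,z_\omega(x_t,s_{t+1}).\tag{7}$$

Thus $L^j_\omega$ is a martingale in the reference model, and $\bar{\mathbb E}^\pi(L^j_{\omega,t})^2\le\chi^2\sum_{t'<t}\bar{\mathbb E}^\pi(L^{j-1}_{\omega,t'})^2$. Induction gives $\bar{\mathbb E}^\pi(L^j_{\omega,T})^2\le\binom Tj\chi^{2j}\le\Theta^{2j}/j!$. By (3) and (5), every budgeted $\pi$ and every $\omega\in G$ satisfy

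$$\Big|J(\pi,\omega)-\sum_{j\le D}J_j(\pi,\omega)\Big|\le K\beta=\xi.\tag{8}$$

**Nested seminorms.** Fix $\omega_1,\dots,\omega_m\in G$ and write $z(x,s')=(z_{\omega_i}(x,s'))_{i\le m}$. For $u\in\mathbb R^m$, let $\mathcal N_0(u)$ be the $\|\cdot\|_\ell$ norm of the $SA+1$ numbers

$$\sum_iu_i\qquad\text{and}\qquad\frac1\Delta\sum_iu_ie_{\omega_i}(x)\quad\text{for all }x.$$

Define recursively

$$\mathcal N_{j+1}(u)=\Big\|\Big(\big[\mathbb E_{s'\sim\bar p_x}\,\mathcal N_j\big(u\circ z(x,s')\big)^2\big]^{1/2}\Big)_x\Big\|_\ell.$$

By Lemma A.2 and the remarks before it, $\mathcal N_j$ is $c_j$-smooth with $c_j=4(j+1)\ell$. Since $(SA+1)^{1/\ell}\le2$, the $i$th unit vector $\mathbf 1_i$ satisfies $\mathcal N_0(\mathbf 1_i)\le2$ and $\mathcal N_{j+1}(\mathbf 1_i)\le2\chi\,\mathcal N_j(\mathbf 1_i)$. Therefore

$$\mathcal N_j(\mathbf 1_i)\le2(2\chi)^j.\tag{9}$$

**Removing the policy.** Fix $u\in\mathbb R^m$ and a budgeted $\pi$, and put $Y^j_t=(u_iL^j_{\omega_i,t})_{i\le m}$. Treating residuals and gaps separately gives, on every trajectory,

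$$\Big|\sum_iu_iL^j_{\omega_i,T}F_{\omega_i}\Big|\le(H\Delta+2B)\,\mathcal N_0(Y^j_T)\le K\,\mathcal N_0(Y^j_T).$$

For $j\ge1$, (7) shows that the increment of $Y^j_t$ is $Y^{j-1}_t\circ z(x_t,s_{t+1})$. Given the history through $x_t$, this increment has mean zero. Its expected squared $\mathcal N_k$ seminorm is at most $\mathcal N_{k+1}(Y^{j-1}_t)^2$ whichever pair $x_t$ was chosen, because one coordinate of a vector is bounded by its $\|\cdot\|_\ell$ norm. Smoothness now gives, for all $k\ge0$ and $j\ge1$,

$$\bar{\mathbb E}^\pi\mathcal N_k(Y^j_t)^2\le c_k\sum_{t'<t}\bar{\mathbb E}^\pi\mathcal N_{k+1}(Y^{j-1}_{t'})^2.$$

Apply this $j$ times, starting from $k=0$, and use $Y^0_t=u$:

$$\bar{\mathbb E}^\pi\mathcal N_0(Y^j_T)^2\le c_0\cdots c_{j-1}\binom Tj\mathcal N_j(u)^2\le(4\ell T)^j\mathcal N_j(u)^2.$$

Consequently, for every $u$ and every $j\ge0$,

$$\sup_{\pi\text{ budgeted}}\Big|\sum_iu_iJ_j(\pi,\omega_i)\Big|\le K(4\ell T)^{j/2}\mathcal N_j(u).\tag{10}$$

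**Sampling the tuple.** Draw $\omega_1,\dots,\omega_m$ independently from $\lambda$. Independently, let $u$ have independent coordinates uniform on $\{\pm1/m\}$. Applying smoothness one coordinate at a time and then (9) gives

$$\mathbb E_u\,\mathcal N_j(u)^2\le\frac{c_j}{m^2}\sum_i\mathcal N_j(\mathbf 1_i)^2\le\frac{16(j+1)\ell(4\chi^2)^j}m.$$

By symmetrization and (10), with suprema over budgeted policies,

$$
\mathbb E\sup_\pi\Big|\mathbb E_\lambda J_j(\pi,\omega)-\frac1m\sum_iJ_j(\pi,\omega_i)\Big|\le2\,\mathbb E\sup_\pi\Big|\sum_iu_iJ_j(\pi,\omega_i)\Big|\le8K\sqrt{\frac{(j+1)\ell(16\ell\Theta^2)^j}m}.
$$

By (5), these bounds sum over $0\le j\le D$ to at most $K\beta=\xi$. Hence some tuple has error at most $\xi$ for $\sum_{j\le D}J_j$, uniformly in $\pi$. Applying (8) to both averages adds at most $2\xi$. ∎

### B.4 Proof of Proposition 3.4

We use the regret bound for exponential weights [20, Theorem 2.2]. With at most $M$ experts and arbitrary losses $y_r$ in an interval of length $I$, it chooses distributions $\lambda_r$ from the earlier losses so that every expert $\omega$ satisfies

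$$\frac1R\sum_{r=1}^Ry_r(\omega)\ge\frac1R\sum_{r=1}^R\mathbb E_{\lambda_r}y_r-I\sqrt{\frac{\ln M}{2R}}.$$

We may assume that $G_\pi$ is nonempty. Take its elements as the experts, and take $\pi'$ from Proposition 3.1. In round $r$, let $\pi_r$ be the controller of a tuple given by Proposition 3.3 for $\lambda_r$. Set

$$y_r(\omega)=J(\pi_r,\omega)-J(\pi',\omega)\in[-2K,2K].$$

Proposition 3.2 and two applications of Proposition 3.3 give $\mathbb E_{\lambda_r}y_r\ge-8\xi$. The regret term is at most $4K\cdot\beta/2=2\xi$. So the mixture $\mu$ of $\pi_1,\dots,\pi_R$ has $J(\mu,\omega)\ge J(\pi',\omega)-10\xi$ on $G_\pi$. By (3) and Proposition 3.1,

$$\rho(\mu,\omega)\ge\rho(\pi,\omega)-(1+10+5)\xi=\rho(\pi,\omega)-\varepsilon H\Delta.\qquad∎$$

### B.5 Proof of Theorem 3.5

The confidence statement holds because $\hat\rho$ is the exact percentile return of $\hat\pi$.

Fix a policy $\pi$ and let $y=\mathrm{VaR}_{\delta-\eta}[\rho(\pi,\omega)]$. The set $E=\{\omega\in G:\rho(\pi,\omega)\ge y\}$ has probability at least $1-\delta$. If $y\le\rho_0-H\Delta$, then $\pi_0$ earns at least $y$ on $E$. Otherwise $E\subseteq G_\pi$, and Proposition 3.4 gives a mixture that earns at least $y-\varepsilon H\Delta$ on $E$. In both cases $\hat\rho\ge y-\varepsilon H\Delta$. Taking the supremum over $\pi$ proves the bound.

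Suppose that $q$ is the solution of [1]. As in their Proposition 3.2, a union bound shows that $e_\omega(s,\pi_0(s))\ge0$ for all $s$ with probability at least $1-\delta$. On this event, (2) gives $\rho(\pi_0,\omega)\ge\rho_0=\hat\rho_{\mathrm{VaR}}$. Hence $\hat\rho\ge\hat\rho_{\mathrm{VaR}}$. ∎

### B.6 Proof of Theorem 3.6

Let $\Phi$ be the standard normal distribution function. Choose $\eta\in(0,\delta/2)$ with $\Phi^{-1}(\delta+\eta)-\Phi^{-1}(\delta-2\eta)\le\kappa/2$. Put $\Lambda=\sqrt{2\ln(4SA/\eta)}$ and $\varepsilon=1/\lceil3\Lambda/\kappa\rceil$.

Use $\bar P_N$ as the reference, and let $q$ be its optimal action-value function. Then $e_\omega(x)=(p^\omega_x-\bar p_x)^\top(r_x+\gamma v)$ and $v\to v^*$. So $\sqrt N e_\omega$ converges in distribution to a centered Gaussian vector whose coordinates have standard deviation at most $\sigma_{\max}$. Let

$$G=\big\{\omega:\|e_\omega\|_\infty\le\sigma_{\max}\Lambda/\sqrt N,\ \ \max_x\|p^\omega_x-\bar p_x\|_\infty\le N^{-1/4}\big\}.$$

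By the Gaussian tail bound and a union bound, the probability of the complement of $G$ has limit superior at most $\eta/2$. Thus $G$ is valid for large $N$, and $\Delta>0$ because $\sigma_{\max}>0$. The support assumption gives $\theta^2=O(N^{-1/2})$, so $D=0$ eventually satisfies (5).

Fix $\pi$ and put $y=\mathrm{VaR}_\delta[\rho(\pi,\omega)]$. If $y\le\rho_0-H\Delta$, then $y\le\hat\rho$. Otherwise take $\pi'$ from Proposition 3.1, and define $X_\omega=\rho_0+\bar{\mathbb E}^{\pi'}F_\omega$ for all scenarios. This equals a constant plus $d^\top e_\omega$ for some $d\ge0$ with $\|d\|_1\le H$. By Proposition 3.1, (3), and (8) with $D=0$,

$$X_\omega\ge\rho(\pi,\omega)-6\xi\ \text{ on }G_\pi,\qquad\rho(\pi',\omega)\ge X_\omega-2\xi\ \text{ on }G.$$

Hence $\mathrm{VaR}_{\delta+\eta}[X]\ge y-6\xi$ and $\rho^*_{\delta-\eta}\ge\mathrm{VaR}_{\delta-2\eta}[X]-2\xi$. Theorem 3.5 and the supremum over $\pi$ yield

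$$\rho^*_\delta-\hat\rho\le\sup_{d\ge0,\ \|d\|_1\le H}\big(\mathrm{VaR}_{\delta+\eta}[d^\top e_\omega]-\mathrm{VaR}_{\delta-2\eta}[d^\top e_\omega]\big)+\tfrac32\varepsilon H\Delta.$$

Every sequence of such vectors $d_N$ has a convergent subsequence. Along it, $\sqrt N\,d_N^\top e_\omega$ converges to a centered, possibly degenerate, Gaussian with standard deviation at most $H\sigma_{\max}$. The limit has unique quantiles, so the quantiles converge as well. After multiplication by $\sqrt N$, each of the two terms on the right therefore has limit superior at most $\kappa H\sigma_{\max}/2$. ∎

### B.7 Proof of Proposition 3.7

There are at most $M^m$ tuples. For each, (4) has at most $(T+1)S(2T+1)W^m$ augmented states. A controller is evaluated in a scenario by a forward recursion over these states with the unrounded probabilities, followed by one linear system for $\pi_0$. There are at most $M^{mR}$ mixtures. All numbers have bit length polynomial in the input length, $W$, $m$ and $R$. This proves the first claim.

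For $j\ge4e\Theta^2$, the bound $j!\ge(j/e)^j$ gives $\Theta^j/\sqrt{j!}\le2^{-j}$. Thus $D=\lceil\max\{4e\Theta^2,\log_2(1/\beta)\}\rceil$ satisfies (5), and $\Theta^2\le\theta^2(1+\ln(16/\varepsilon))$. If $\Theta\le\beta/2$, then $\sum_{j\ge1}\Theta^j\le\beta$, so $D=0$ suffices.

For fixed $\varepsilon$ and bounded $\theta$, we have $m=O(\ell^{D+1})$, $R=O(\ln(2M))$ and $\ln W=O(\ln(2SH))$. The last claim follows. ∎

### B.8 Proof of Proposition 3.8

Put $L=\ln(2SAk/(\eta\zeta))\ge1$. Let $C$ count the observations of a transition whose true probability is $p$. The Chernoff bound gives $\Pr[n\,\mathrm{kl}(C/n,p)>L]\le2e^{-L}$, and the binary relative entropy satisfies $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$.

Therefore $|\sqrt C-\sqrt{np}|\le\sqrt L$ holds for all transitions, except with probability at most $\eta\zeta$ under the joint law of the model and the data. Let $G$ be the set of models that satisfy these inequalities for the observed counts. By Markov's inequality, $G$ has posterior probability at least $1-\eta$ with probability at least $1-\zeta$ over the data.

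On $G$, we have $|np-C-1|\le2\sqrt{LC}+L+1\le4L\sqrt{C+1}$. A row with $k'\le k$ possible successors has $\bar p=(C+1)/(n+k')$. For any constant $c$,

$$\sum_{s'}\frac{(p-c\bar p)^2}{\bar p}=\chi^2(p\,\|\,\bar p)+(c-1)^2.$$

Taking $c=(n+k')/n$ gives

$$\chi^2(p\,\|\,\bar p)\le\frac{n+k'}{n^2}\sum_{s'}\frac{(np-C-1)^2}{C+1}\le\frac{32kL^2}n.\qquad∎$$

### B.9 Proof of Theorem 4.1

We use the payoff components of Example 2.1 with $\nu=\theta_0/H$. All other rewards are zero, so $q=0$ gives $\Delta\le1$. Every uncertain row has two possible successors, and the reference model is uniform on them. Actions are duplicated where a state has too few.

**Part 1.** Manurangsi [21] proves the following for some constant $c>0$. Under the Exponential Time Hypothesis, no polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those in which every $k$-vertex subgraph has edge density at most $n^{-1/(\log\log n)^c}$. We may assume that $n$ is large and $k\ge10$.

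Set $H=4n$ and build a chain $1,\dots,n+1$, starting at $1$, whose last state is absorbing. At state $u\le n$, the action *skip* moves to $u+1$. The action *pick* enters payoff component $u$ with probability $1/k$ and otherwise moves to $u+1$. The scenarios are as follows.

- For each vertex $v$, a scenario of probability $\delta/n$ gives rate $1$ to the components of the neighbors of $v$, and rate $0$ to the others.
- A scenario of probability $1-\delta-k\delta/n$ has all rates $1$.
- A scenario of probability $k\delta/n$ has all rates $0$.

Then $\theta\le\theta_0$. Every policy has return $H\sum_ud_uh_\omega(u)$, where $d_u$ is $\gamma^u$ times the probability of entering component $u$. These numbers do not depend on $\omega$, and they satisfy $0\le d_u\le1/k$ and $\sum_ud_u\le1$.

If there is a $k$-clique, pick its vertices. The return is at least $H\gamma^n(1-1/e-1/k)\ge H/3$ in their $k$ scenarios and in the all-ones scenario. These have total probability $1-\delta$, so $\rho^*_\delta\ge H/3$.

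Conversely, suppose that some policy has percentile return at least $H/6$. Then it earns at least $H/6$ on a set $U$ of $k$ vertex scenarios. Writing $\deg_U(u)$ for the number of neighbors of $u$ in $U$, we get $\sum_ud_u\deg_U(u)\ge k/6$. The $k$ vertices with the largest $\deg_U$ therefore form a set $U'$ with $\sum_{u\in U'}\deg_U(u)\ge k^2/6$.

Thus $U\cup U'$ has between $k$ and $2k$ vertices and at least $k^2/12$ edges, so its density is at least $1/24$. By averaging, one of its $k$-subsets has density at least $1/24$. In the sparse case we conclude that $\rho^*_\delta\le H/6$. An approximation within $H/9$ separates the two cases.

**Part 2.** We reduce from deciding whether a graph with $n=2^d$ vertices and $n'$ edges has a vertex cover of size at most $k\le n$. Isolated vertices can be added to make $n$ a power of two.

Set $H=d+2$. The process descends a complete binary tree whose leaves are the vertices, with no choices along the way. At leaf $u$, an action $y\in\{0,1\}$ leads to payoff component $(u,y)$. Every row has $\chi^2\le1$, so $\theta^2\le H$. Put $f=\delta/(n+n')$. The scenarios are as follows.

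- For each vertex, a scenario of probability $f$ leads to that leaf and has rates $y-1$.
- For each edge, a scenario of probability $f$ leads to either endpoint with probability $1/2$ and has rates $1-2y$.
- A scenario of probability $\delta-kf$ has all rates $-1$, and a scenario with the remaining probability has all rates $0$. Both descend uniformly.

The history before the decision is determined by the leaf. A policy is therefore described by its probabilities $\bar y_u$ of choosing $y=1$. Its return is $\Gamma=\gamma^{d+1}H\ge H/e$ times the expected rate.

If there is a cover of size at most $k$, choose $y=0$ exactly on it. The return is then negative with probability at most $kf+(\delta-kf)=\delta$, so $\rho^*_\delta\ge0$.

Otherwise, fix any policy and let $I=\{u:\bar y_u>2/3\}$. The return is at most $-\Gamma/3$ in the scenario of every vertex outside $I$ and of every edge inside $I$. These vertices, together with one endpoint of each of these edges, form a cover. So there are more than $k$ such scenarios. Including the scenario with rates $-1$, their probability exceeds $\delta$. Hence $\rho^*_\delta\le-\Gamma/3<-H/9$.

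**Part 3.** It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most $9/10$ of the clauses can be satisfied [22]. Let $\mathrm{val}$ be the largest satisfiable fraction.

Set $\gamma=1/2$, so that $\nu=\theta_0/2$. Take two equally likely scenarios $o=\pm1$. Build two copies $z=\pm1$ of a state for each clause and each variable, and start uniformly among the clause states.

An action at a clause selects one of its literals, with sign $c=\pm1$. It leads to that literal's variable in the same copy with probability $(1+\nu ozc)/2$, and otherwise to an absorbing state. At a variable, the action $y=\pm1$ leads to a payoff component with rate $ozy$. Then $\theta\le\theta_0$.

For a stationary policy, let $\bar y$ be its mean action at the selected variable. Its return in scenario $o$ is

$$\tfrac14\,\mathbb E[\,oz\bar y+\nu c\bar y\,],$$

where the expectation is over the copy, the clause and the selected literal. Since $\delta<1/2$, the percentile return is the smaller of the two returns. It is thus at most their average, $\frac\nu4\mathbb E[c\bar y]$.

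This average is affine in the action distribution of each state, so a deterministic policy maximizes it, with value $\frac\nu4(2\,\mathrm{val}-1)$. Using the same maximizer in both copies cancels the term $oz\bar y$ and attains this value in both scenarios.

The optimal stationary values in the two cases therefore differ by at least $\nu/20=\theta_0/40$, which exceeds $\theta_0H\Delta/100$. Evaluating the returned policy would decide which case holds. ∎
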